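\documentclass[a4paper,9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmple}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dom}{\operatorname{dom}}

\title{\LARGE\bf From local to global stabilization with event-triggered output feedback controllers under a detectability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the event-triggered implementation of an output feedback law that globally asymptotically stabilizes a disturbance-free nonlinear plant. The triggering rule of Abdelrahim, Postoyan, Daafouz and Ne\v{s}i\'c is known to preserve global stability when two Lyapunov inequalities hold on the whole state space. We show that these inequalities are needed only near the origin, provided that a weak detectability condition holds and one adaptive threshold is added to the rule. Input-to-state stability is not required. The inter-transmission times have a positive lower bound on each bounded set of initial conditions, and the original bound is recovered after finitely many transmissions. An example shows that a bound independent of the initial condition need not exist. We also give necessary and sufficient conditions for the existence of a globally stabilizing rule with such a semiglobal bound, among the output-based rules that tolerate early transmissions.
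\end{abstract}

\section{Introduction}
In event-triggered control, data are sent over the network when a condition on the measured signals calls for it \cite{Tabuada}. When only an output is measured, it is difficult to obtain asymptotic stability together with a positive time between transmissions, because relative thresholds may cause Zeno behaviour \cite{Donkers}. Abdelrahim, Postoyan, Daafouz and Ne\v{s}i\'c \cite{APDN} overcame this by suspending the threshold for a time $T$ after each transmission, with $T$ below the sampling bound of \cite{NTC}. Their main theorem rests on an $\mathcal{L}_2$-gain inequality for the closed loop and a linear growth inequality for the sampling error. It gives local stability if these hold locally, and global stability if they hold globally with fixed constants.

The two cases are far apart. The local inequalities hold for every smooth loop whose linearization is exponentially stable. The global ones require the loop to withstand sampling errors at arbitrarily large states, which a globally stabilizing controller may fail to do. One would like to tolerate smaller errors when the state is large, but the triggering mechanism does not know the size of the state.

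In this paper, we obtain a global result from the local inequalities. As in \cite{APDN}, the loop is globally asymptotically stable without the network. Our one additional assumption is that the state cannot be unbounded while the measured signals are bounded and have finite energy. We supplement the rule of \cite{APDN} with a threshold on the error, which is lowered as measured activity accumulates. Theorem~\ref{thm:main} gives global asymptotic stability and a dwell time that is uniform on bounded sets of initial conditions. The new threshold fires finitely often, and never for small initial conditions. The result covers all smooth loops that are made of a detectable plant and a detectable controller, are globally asymptotically stable, and have an exponentially stable linearization (Corollary~\ref{cor}). Theorem~\ref{thm:iff} then identifies the exact obstruction, for output-based rules that tolerate early transmissions. Beyond global stability without the network and local stability under fast sampling, it is necessary and sufficient that no unbounded trajectory can imitate, under fast sampling, the measurements produced from a given bounded set of initial states.

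To our knowledge, earlier global emulation results for general nonlinear output feedback loops all assume a global robustness property with respect to the sampling error. The extensions of \cite{APDN} in \cite{APDN17,Dolk} use dissipation inequalities of the same type as \cite{APDN}. Input-to-state stability (ISS) is used in \cite{LiuJiang,Tanwani,Zhu,Maass}, and integral ISS in \cite{Yu}. We allow an arbitrarily small constant error to cause a finite escape time, which each of these properties excludes. Global designs outside the ISS framework are available for particular structures, such as triangular systems \cite{Peralez}, cascades with growth conditions \cite{Theodosis} and some adaptive loops \cite{ZhuChen}. Fast periodic sampling needs no global robustness, but it requires a known bound on the initial state \cite{Lin}. Unlike \cite{APDN17,Dolk}, we do not treat disturbances or noise.

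Several ingredients are borrowed. The local Lyapunov function is that of \cite{APDN,NTC}, and the state-dependent robustness margin is classical, see \cite{Sontag90}. Bounding the state from outputs is the idea behind norm estimators \cite{KSW}, which were applied to event-triggering in \cite{Tanwani}. Internal triggering variables appear in \cite{Girard}, and sampling that adapts to the accumulated output appears in \cite{Ilchmann}. Discarding hypotheses one after another comes from switching adaptive control \cite{FuBarmish}. Our detectability conditions are related to unboundedness observability \cite{Mazenc}.

\section{Preliminaries}
The Euclidean norm is $|\cdot|$, and the classes $\Kinf$ and $\KL$ are the usual ones. Hybrid systems and their maximal and complete solutions are understood as in \cite{GST}. We use three standard facts.

(F1) Let $V$ be locally Lipschitz and let $F,\psi$ be continuous. If $\langle\nabla V,F\rangle\le\psi$ almost everywhere in an open set, then the Clarke derivative satisfies $V^\circ(x;F(x))\le\psi(x)$ everywhere in that set. Along an absolutely continuous curve, $\frac{d}{dt}V(x)\le V^\circ(x;\dot x)$ almost everywhere \cite[pp.~99--100]{TeelPraly}.

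(F2) If $F$ is continuous and the origin of $\dot x=F(x)$ is globally asymptotically stable, then there is a smooth, positive definite, radially unbounded $U$ with $\langle\nabla U(x),F(x)\rangle<0$ for $x\ne0$ \cite{Kurzweil}.

(F3) Consider a family of functions $\xi(\cdot)$ defined on intervals that start at $0$. Suppose that $\sup_t|\xi(t)|\to0$ uniformly as $|\xi(0)|\to0$, and that, for each $r$, the members with $|\xi(0)|\le r$ are uniformly bounded and tend to zero uniformly. Then $|\xi(t)|\le\beta(|\xi(0)|,t)$ for a single $\beta\in\KL$; see the proof of \cite[Theorem~3.40]{GST}.

\section{Problem statement}\label{sec:problem}
We work in the setting of \cite{APDN}. The plant and the controller are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_p&=f_p(x_p,\hat u), & y&=g_p(x_p),\\
\dot x_c&=f_c(x_c,\hat y), & u&=g_c(x_c,\hat y),
\end{aligned}
\end{equation}
where $\hat y,\hat u$ are the most recently transmitted values. The four maps are continuous and vanish at the origin, and $\partial g_p/\partial x_p$ and $\partial g_c/\partial x_c$ are continuous. Let
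\[
x:=(x_p,x_c),\quad e:=(\hat y-y,\hat u-u),\quad \xi:=(x,e).
\]
The measured signal $z:=(y,u)$ is a continuous function $z=h(x,e)$. Between transmissions the held value $z+e$ is constant, and
\begin{equation}\label{eq:flow}
\dot x=f(x,e),\qquad \dot e=g(x,e),
\end{equation}
where $f:=(f_p,f_c)$ and $g:=-(\frac{\partial g_p}{\partial x_p}f_p,\frac{\partial g_c}{\partial x_c}f_c)$ are continuous. A transmission resets $e$ to zero. For a static controller we take $z=y$ and $e=\hat y-y$.

It will be useful to describe motions without reference to a triggering rule. A \emph{schedule} is a closed set $S\subset[0,\infty)$ of transmission instants. An interval contained in $S$ represents continuous transmission. Let
\[
\sigma(t):=\sup\big(\{-1\}\cup(S\cap[0,t))\big).
\]
A \emph{trajectory} with schedule $S$ is a locally bounded measurable function $\xi$, on an interval starting at $0$, such that
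\begin{equation}\label{eq:traj}
x(t)=x(0)+\int_0^t f(\xi),\qquad e(t)=E(t)-E(\sigma(t)),
\end{equation}
where $E(t):=e(0)+\int_0^t g(\xi)$ and $E(-1):=0$. Its clock is $\tau(t):=t-\sigma(t)$ if $\sigma(t)\ge0$, and $\tau(t):=\tau(0)+t$ otherwise, with $\tau(0)\ge0$ arbitrary.

Along a trajectory, $x$ is continuous and $e,z,\tau$ are left-continuous. The right limit $e(t^+)$ equals $0$ if $t\in S$ and $e(t)$ otherwise. For all but countably many $t\in S$ we have $\sigma(t)=t$, and hence $e(t)=0$. A trajectory restarted at a time $a$ is again a trajectory, and if $a\in S$ we may replace $e(a)$ and $\tau(a)$ by zero.

Our goal is to generate the schedule from $z$ and $e$ so that $\xi=0$ is globally asymptotically stable, with a positive dwell time on each bounded set of initial conditions.

\section{Main results}\label{sec:main}
We state the assumptions, construct the triggering mechanism, and then give the theorem. The first assumption is the \emph{local} version of \cite[Assumption~1]{APDN}. We take $\gamma>0$, which can be arranged by increasing $\gamma$.

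\begin{ass}\label{a1}
There are $\Delta_x,\Delta_e,\gamma>0$, $L\ge0$, $\underline\alpha,\overline\alpha\in\Kinf$, locally Lipschitz positive definite functions $V,W$, continuous positive definite functions $\alpha,\delta$, and a continuous $H\ge0$, such that $\underline\alpha(|x|)\le V(x)\le\overline\alpha(|x|)$ and, on the set $|x|\le\Delta_x$, $|e|\le\Delta_e$,
\begin{align}
\langle\nabla V,f\rangle&\le-\alpha(|x|)-H^2(x)-\delta(y)+\gamma^2W^2(e),\label{eq:V}\\
\langle\nabla W,g\rangle&\le LW(e)+H(x).\label{eq:W}
\end{align}
Here \eqref{eq:V} holds for all $e$ and almost all $x$, and \eqref{eq:W} for all $x$ and almost all $e$. \hfill$\Box$
\end{ass}

The second is the premise of emulation, also made in \cite{APDN}.

\begin{ass}\label{a2}
The origin of $\dot x=f(x,0)$ is globally asymptotically stable. \hfill$\Box$
\end{ass}

To measure energy, we fix a continuous function $\chi(y,e)\ge0$ that is positive when $e\ne0$ and satisfies, for some $c>0$,
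\begin{equation}\label{eq:chi}
\chi(y,e)\le c\,\omega(\xi),\quad \omega(\xi):=\alpha(|x|)+|\delta(y)-\gamma^2W^2(e)|,
\end{equation}
when $|x|\le\Delta_x$ and $|e|\le\Delta_e$. One choice that always works is
\begin{multline}\label{eq:chi0}
\chi(y,e)=|\delta(y)-\gamma^2W^2(e)|\\
+\min_{|x'|\le\Delta_x}\big\{\alpha(|x'|)+|y-g_p(x_p')|\big\}.
\end{multline}
If $\alpha$ and $\delta$ are quadratic and $W(e)=|e|$, one may take $\chi=|y|^2+|e|^2$. Our detectability condition is the following.

\begin{ass}\label{a3}
A trajectory on $[0,t^*)$, $t^*\le\infty$, is bounded whenever $|e|\le\Delta_e$ along it, $z$ is bounded, and $\int_0^{t^*}\chi(y,e)<\infty$. \hfill$\Box$
\end{ass}

Sufficient conditions are given in Section~\ref{sec:detect}. The rule of \cite{APDN} lets the system flow while
\begin{equation}\label{eq:old}
\gamma^2W^2(e)\le\delta(y)\quad\text{or}\quad\tau\le T,
\end{equation}
where
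\begin{equation}\label{eq:T}
0<T<\mathcal T(\gamma,L):=\int_0^\infty\frac{dv}{\gamma(v^2+1)+2Lv}.
\end{equation}
Evaluating the integral gives the expression used in \cite{APDN,NTC}. Our design needs a radius $\Delta$, a margin $m$ and a bound $M$. They are provided by the next three lemmas. All proofs are in the Appendix.

\begin{lemma}\label{lem:local}
Let Assumptions \ref{a1}, \ref{a2} and \eqref{eq:T} hold. There are $\Delta\in(0,\Delta_e]$, $c_0>0$ and $\beta_0\in\KL$ such that every trajectory with $|\xi(0)|\le\Delta$ that satisfies \eqref{eq:old} for $t>0$ obeys $|\xi(t)|\le\beta_0(|\xi(0)|,t)$ and $\int_0^t\chi\le c_0$. \hfill$\Box$
\end{lemma}

\begin{lemma}\label{lem:margin}
Let Assumption \ref{a2} hold and let $\Delta>0$. There are a continuous nonincreasing function $m:[0,\infty)\to(0,\Delta/2]$ and positive functions $\Gamma,N$ with the following property. If a trajectory satisfies $|x(0)|\le s$ and $|e(t)|\le m(|x(t)|)$ for $t>0$, then $|x(t)|\le\Gamma(s)$ for all $t$, and $|x(t)|\le\Delta/2$ for $t\ge N(s)$. \hfill$\Box$
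\end{lemma}

\begin{lemma}\label{lem:M}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\Delta\in(0,\Delta_e]$. There is a nondecreasing function $M$, with $s\le M(s)<\infty$, such that $|x(t)|\le M(s)$ for every trajectory on $[0,t]$ with
\begin{equation}\label{eq:Mcond}
|x(0)|\le s,\ \ \sup|e|\le\Delta,\ \ \sup|z|\le s+\Delta,\ \ \int_0^t\chi\le s.
\end{equation}
\hfill$\Box$
\end{lemma}

We take $\Delta$ from Lemma~\ref{lem:local} and select a continuous nonincreasing function $\theta$ such that
\begin{equation}\label{eq:theta}
0<\theta(\eta)\le m(M(\eta))\qquad\forall\eta\ge0,
\end{equation}
for instance $\theta(\eta)=\int_\eta^{\eta+1}m(M(s))\,ds$. The mechanism has one new variable $\eta\ge0$. With $q:=(x,e,\tau,\eta)$, the closed loop is
\begin{equation}\label{eq:hybrid}
\begin{aligned}
\dot q&=\big(f(x,e),\,g(x,e),\,1,\,\chi(y,e)\big), & q&\in C,\\
q^+&=\big(x,\,0,\,0,\,\max\{\eta,|h(x,0)|\}\big), & q&\in D,
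\end{aligned}
\end{equation}
where, within the state space $\{\tau\ge0,\ \eta\ge0\}$,
\begin{equation}\label{eq:sets}
\begin{aligned}
C&:=\{q:\ \text{\eqref{eq:old} holds and }|e|\le\theta(\eta)\},\\
D&:=\{q:\ \gamma^2W^2(e)\ge\delta(y),\ \tau\ge T\}\cup\{q:\ |e|\ge\theta(\eta)\}.
\end{aligned}
\end{equation}
The vector $h(x,0)$ is the packet being transmitted, so the mechanism uses measured quantities only.

The variable $\eta$ need not become an upper estimate of the state. The analysis rests on an alternative. If $\eta$ stays below the unknown size of the initial condition, the measured activity is limited, and so is the state. If $\eta$ passes that size, $M(\eta)$ bounds $|x|$ from then on, and \eqref{eq:theta} keeps the error within the margin. The mechanism does not have to know which case occurs.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $T$ and $\theta$ satisfy \eqref{eq:T} and \eqref{eq:theta}. The solutions $\phi=(\phi_\xi,\phi_\tau,\phi_\eta)$ of \eqref{eq:hybrid}, \eqref{eq:sets} have the following properties.
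\begin{enumerate}
\item[(i)] Maximal solutions are complete, and there is $\beta\in\KL$ such that, from every initial condition,
\begin{equation}\label{eq:KL}
|\phi_\xi(t,j)|\le\beta(|\phi_\xi(0,0)|,t)\quad\forall(t,j)\in\dom\phi.
\end{equation}
\item[(ii)] For each $r>0$ there are $T_r>0$ and $t_r\ge0$ such that, if $|\phi_\xi(0,0)|\le r$ and $\phi_\eta(0,0)\le r$, then consecutive jumps are at least $T_r$ apart, and $|\phi_e|<\theta(\phi_\eta)$ for $t\ge t_r$. Thus the transmissions after $t_r$ are generated by \eqref{eq:old} alone and are at least $T$ apart.
\item[(iii)] For all small enough $r$, one can take $T_r=T$ and $t_r=0$. \hfill$\Box$
\end{enumerate}
\end{thm}

For solutions with $\phi_\eta(0,0)=0$, item (ii) gives $j\le1+t/T_r$. Hence \eqref{eq:KL} also holds for them with $t+j$ in place of $t$ and another $\beta$, which is the form used in \cite{APDN}.

Under the local Assumption~\ref{a1}, \cite[Theorem~1]{APDN} gives stability on a neighbourhood of the origin. Its global statement requires \eqref{eq:V} and \eqref{eq:W} everywhere, which implies all three of our assumptions (Proposition~\ref{prop}). In that special case the new threshold can be omitted, and the dwell time is $T$ from the start. In general the dependence of $T_r$ on $r$ cannot be avoided, as we now show.

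\begin{exmple}\label{ex1}
Consider
\[
\dot x_1=-x_1+x_2,\quad \dot x_2=-x_2+(1+|x|^2)(x_2+u),\quad y=x_2,
\]
with the feedback $u=-y$. Over the network, $\dot x_2=-\dot e=-x_2-(1+|x|^2)e$. The function $U=|x|^2$ satisfies
\[
\dot U\le-|x|^2+2|x|(1+|x|^2)|e|,
\]
so Assumption~\ref{a2} holds. For $|x|\le1$ and $V=2|x|^2$, the inequalities $4x_1x_2\le\frac83x_1^2+\frac32x_2^2$ and $8|x_2e|\le x_2^2+16e^2$ give
\[
\dot V\le-\tfrac14|x|^2-x_2^2-\tfrac14y^2+16e^2.
\]
Thus Assumption~\ref{a1} holds with $W=|e|$, $H=|x_2|$, $L=2$ and $\gamma=4$, and $\mathcal T=\pi/(6\sqrt3)>0.3$. Assumption~\ref{a3} holds because $|x_1(t)|\le\max\{|x_1(0)|,\sup|y|\}$.

Take $\Delta\le1$ in Lemma~\ref{lem:local}. Then $M(s)=2(1+s)$ is admissible. So is $m(s)=\Delta/(8(1+s))$, since it gives $\dot U\le-|x|^2/2$ when $|x|\ge\Delta/2$. Theorem~\ref{thm:main} therefore applies with $T=0.3$, $\chi=y^2+e^2$ and $\theta(\eta)=\Delta/(24(1+\eta))$.

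For a constant error $e=-\varepsilon<0$ we have $\dot x_2\ge-x_2+\varepsilon x_2^2$, and solutions with $x_2(0)>1/\varepsilon$ escape in finite time. The loop is therefore neither ISS nor integral ISS, and \eqref{eq:V} cannot hold globally for any $V$ and $W$ as in Assumption~\ref{a1}.

Finally, let a transmission occur at $x=(0,r)$, $r>0$. Until the next one, $\dot e=r+|x|^2e\ge r+(r-e)^2e$. The solution escapes unless a transmission occurs within the time
\[
\int_0^\infty\frac{dv}{1+r^2v(1-v)^2},
\]
which tends to zero as $r\to\infty$. No globally stabilizing rule for this loop has a dwell time independent of the initial state. \hfill$\Box$
\end{exmple}

\section{Detectable systems}\label{sec:detect}
We now give conditions under which the assumptions hold. Recall from \cite{KSW} that a system with state $w$, input $v$ and output $o$ is input/output-to-state stable (IOSS) if, for some $\beta_1\in\KL$ and $\kappa\in\Kinf$,
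\[
|w(t)|\le\beta_1(|w(0)|,t)+\kappa\big(\sup\nolimits_{[0,t]}|v|\big)+\kappa\big(\sup\nolimits_{[0,t]}|o|\big)
\]
as long as the solution exists. For linear systems this is detectability.

\begin{props}\label{prop}
\begin{enumerate}
\item[(i)] If $f,g$ are $C^1$ and $\frac{\partial f}{\partial x}(0,0)$ is Hurwitz, then Assumption~\ref{a1} holds with $\alpha(s)=s^2$, $\delta(y)=|y|^2$ and $W(e)=|e|$.
\item[(ii)] Assumption~\ref{a3} holds, for any $\chi$ and $\Delta_e$, if the plant and the controller in \eqref{eq:plant} are IOSS. With common $\beta_1,\kappa$ one can take $M(s)=2\beta_1(s,0)+4\kappa(s+2\Delta)$. Assumption~\ref{a3} also holds if $\dot x=f(x,e)$ is ISS, or if $y=x$.
\item[(iii)] If Assumption~\ref{a1} holds with \eqref{eq:V} valid on the whole space, then Assumptions \ref{a2} and \ref{a3} hold, with $\chi$ given by \eqref{eq:chi0}. \hfill$\Box$
\end{enumerate}
\end{props}

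Items (i) and (ii) yield a nonlinear counterpart of the result of \cite{APDN} on stabilizable and detectable linear systems.

\begin{cor}\label{cor}
Suppose that the plant is IOSS, the controller is static or IOSS, and $f,g$ are $C^1$. If the loop without the network is globally asymptotically stable and its linearization is Hurwitz, then there are $\gamma$, $T$ and $\theta$ for which the conclusions of Theorem~\ref{thm:main} hold with $W=|e|$, $\delta=|y|^2$ and $\chi=|y|^2+|e|^2$. \hfill$\Box$
\end{cor}

\section{Necessary and sufficient conditions}\label{sec:iff}
We now drop Assumptions \ref{a1}--\ref{a3} and keep only the setting of Section~\ref{sec:problem}. In this section all trajectories start with a transmission, that is, $0\in S$, $e(0)=0$ and $\tau(0)=0$. A \emph{$d$-trajectory} is one along which $\tau\le d$. The \emph{record} of a trajectory at time $t$ consists of $S\cap[0,t)$ and the restriction of $(z,e)$ to $[0,t]$. Two trajectories on the same interval are \emph{indistinguishable} if their records agree at all times.

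An \emph{output-based rule} is a set $\mathcal R$ of records that contains all records at $t=0$. A trajectory \emph{obeys} $\mathcal R$ on an interval if its records at those times belong to $\mathcal R$. We require that a trajectory on $[0,t]$ that obeys $\mathcal R$ on $[0,t)$ also obeys it at $t$. The set $\mathcal R$ thus acts as a closed flow set with arbitrary memory: a transmission is due, at the latest, when the record is about to leave $\mathcal R$. We say that
\begin{itemize}
\item $\mathcal R$ is \emph{globally stabilizing} if, for some $\beta\in\KL$, all trajectories that obey it satisfy $|\xi(t)|\le\beta(|x(0)|,t)$;
\item $\mathcal R$ has a \emph{semiglobal dwell time} if for each $r>0$ there is $d>0$ such that any trajectory with $|x(0)|\le r$ that obeys $\mathcal R$ on $[0,a]$, with $a\in S$, obeys it on $[0,a+d]$, as far as it is defined.
\end{itemize}
The second property says that no transmission is demanded within $d$ of the previous one, and that none is forbidden in that period. Stability must therefore survive early transmissions. This is a restriction, but it is natural for designs such as \cite{APDN}, whose Lyapunov function does not increase at any transmission.

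\begin{thm}\label{thm:iff}
A globally stabilizing output-based rule with a semiglobal dwell time exists if and only if the following hold.
\begin{enumerate}
\item[(a)] The origin of $\dot x=f(x,0)$ is globally asymptotically stable.
\item[(b)] There are $T_0,\Delta>0$ and $\beta_0\in\KL$ such that all $T_0$-trajectories with $|x(0)|\le\Delta$ satisfy $|\xi(t)|\le\beta_0(|x(0)|,t)$.
\item[(c)] For each $r>0$ there is $d>0$ such that every $d$-trajectory that is indistinguishable from a trajectory with $|x(0)|\le r$ is bounded.
\end{enumerate}
In that case the rule can be taken of the form $\tau(t)\le\bar d(t)$, where $\bar d(t)$ is computed from the record and is eventually equal to a constant $d_1>0$ that is the same for all trajectories. \hfill$\Box$
\end{thm}

Assumptions \ref{a1} and \ref{a2} imply (a) and (b), by Lemma~\ref{lem:local}. So under the local hypotheses of \cite{APDN}, condition (c) alone decides whether a global rule of this class exists. It asks for no gain, rate or uniform bound. Given (a), it holds whenever the record determines the trajectory, by Step~1 of the proof. The rule built in the proof needs the exact model and unlimited memory, so Theorem~\ref{thm:iff} is an existence result, whereas the mechanism of Theorem~\ref{thm:main} has two scalar states.

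\begin{exmple}
For $p\in[0,1)$, consider
\[
\dot x_1=-x_1+x_1^3(x_2+u)^2,\qquad \dot x_2=-(1+p\tanh x_1)x_2,
\]
with $y=x_2$ and $u=-y$. Without the network the origin is globally exponentially stable, so Assumptions \ref{a1} and \ref{a2} hold. With the network, $\dot x_1=-x_1+x_1^3e^2$.

Let $x_1(0)>0$ and $y(0)>0$. Up to the first positive transmission time, $y(0)(1-\exp(-t))\le e(t)\le y(0)$, and
\[
x_1^{-2}(t)=\exp(2t)\Big(x_1^{-2}(0)-2\int_0^t\exp(-2s)\,e^2(s)\,ds\Big).
\]
Hence $x_1$ escapes before any prescribed positive time if $x_1(0)$ is large, while $y$ and $e$ stay bounded by $y(0)$. Assumption~\ref{a3} fails for every $p$.

If $p=0$, the record does not depend on $x_1(0)$, and (c) fails. In fact, any deterministic mechanism driven by $(y,e)$ selects a first waiting time that is independent of $x_1(0)$, and a finite escape follows if this time is positive. So Assumption~\ref{a3} cannot simply be deleted from Theorem~\ref{thm:main}.

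If $p>0$ and $y(0)\ne0$, the ratio $\dot y/y$ determines $x_1$. If $y(0)=0$, then $e\equiv0$ and $x_1$ decays. Thus (c) holds, and a global rule exists for every $p\in(0,1)$. \hfill$\Box$
\end{exmple}

\section{Conclusion}
For a globally asymptotically stable loop that satisfies a weak detectability condition, one adaptive threshold turns the local guarantee of \cite{APDN} into a global one, at the cost of finitely many transmissions triggered by that threshold. We have also characterized when global stabilization with a semiglobal dwell time is possible for output-based rules that tolerate early transmissions. Since $\eta$ never decreases, persistent noise would call for a forgetting mechanism, which we have not analysed.

\section*{Appendix}
We begin with two auxiliary lemmas. Under Assumption~\ref{a2}, $U$ denotes the function given by (F2) for $f(\cdot,0)$.

\begin{lemma}\label{lem:reach}
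Let Assumption~\ref{a2} hold. For all $b,\varepsilon>0$ there is $t_1$ such that every trajectory on $[0,t_1]$ with $\sup|\xi|\le b$ and $\int_0^{t_1}\chi\le b$ satisfies $|\xi(t)|<\varepsilon$ for some $t$. \hfill$\Box$
\end{lemma}

\noindent\textbf{Proof.} Let $K:=\{\varepsilon\le|\xi|\le b\}$. At points of $K$ where $\chi=0$ we have $e=0$ and $x\ne0$, so $\langle\nabla U,f\rangle<0$. The open sets $\{\langle\nabla U,f\rangle-A\chi<0\}$ therefore cover $K$, and they increase with $A>0$. By compactness, $\langle\nabla U,f\rangle\le-\nu+A\chi$ on $K$ for some $A,\nu>0$. A trajectory as in the statement that stays in $K$ has $\nu t_1\le\max_{|x|\le b}U+Ab$. Any larger $t_1$ has the required property. \hfill$\Box$

\begin{lemma}\label{lem:comp}
Let $\xi_n$ be trajectories on $[0,t_n]$ with schedules $S_n$. Suppose that $x_n(0)$ and $\sup|e_n|$ are bounded in $n$ and that $|x_n(t_n)|\to\infty$. Then, along a subsequence, there is a trajectory $\xi$ on some $[0,t^*)$, $0<t^*\le\liminf t_n$, such that
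\begin{itemize}
\item $x_n\to x$ uniformly on compact subsets of $[0,t^*)$;
\item $\sigma_n(t)\to\sigma(t)$ and $e_n(t)\to e(t)$, except at countably many $t>0$;
\item $x$ is unbounded if $t^*<\infty$.
\end{itemize}
If $0\in S_n$ for all $n$, then $0\in S$. \hfill$\Box$
\end{lemma}

\noindent\textbf{Proof.} For each integer $k>\sup_n|x_n(0)|$, let $t_n^k$ be the first time at which $|x_n|=k$. It is defined for large $n$. By a diagonal argument we may assume that $t_n^k\to t^k\in[0,\infty]$ for all $k$. Let $t^*:=\sup_kt^k$. Since $f$ is bounded on bounded sets, $t_n^{k+1}-t_n^k$ has a positive lower bound independent of $n$. Hence $t^*>0$, and $t^k<t^*$ for all $k$ if $t^*<\infty$.

On a compact subinterval of $[0,t^*)$, the $\xi_n$ are uniformly bounded for large $n$. So the functions $x_n,E_n$ in \eqref{eq:traj} are uniformly Lipschitz there. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to some $x,E$. If $t^*<\infty$, then $|x(t^k)|=k$ for all $k$, and $x$ is unbounded.

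Along a further subsequence, the closed sets $\{-1\}\cup S_n$ converge to a closed set $\{-1\}\cup S$ \cite[Theorem~4.18]{RW}. This means that each point of the limit set is a limit of points of these sets, and that all cluster points of such sequences lie in the limit set. The first property gives $\liminf\sigma_n(t)\ge\sigma(t)$. The second gives $\limsup\sigma_n(t)\le\sigma(t)$, unless $t>0$, $t\in S$ and $\sigma(t)<t$. Such $t$ are right endpoints of gaps of $S$, so they are countable.

Define $e(t):=E(t)-E(\sigma(t))$. Then $e_n(t)\to e(t)$ outside this countable set, and dominated convergence gives \eqref{eq:traj}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:local}.}
We adapt the computation of \cite{APDN,NTC} to arbitrary schedules and keep track of the dissipation. Choose $\lambda>\gamma$ and $T'$ with $T<T'<\mathcal T(\lambda,L)$. By the definition of $\mathcal T$, the solution of
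\[
\dot\zeta=-2L\zeta-\lambda(\zeta^2+1),\qquad\zeta(T')=0,
\]
exists on $[0,T']$ and is strictly decreasing. Extend it by zero for $\tau>T'$, and let $P(t):=\lambda\zeta(\tau(t))W^2(e(t))$.

Suppose that $|x|<\Delta_x$ and $|e|<\Delta_e$ on $[0,t)$. On each component of $(0,t)\setminus S$ the function $P$ is absolutely continuous, and (F1) applies. Almost everywhere where $\tau<T'$, \eqref{eq:W} gives
\[
\dot P\le2\lambda\zeta WH-\lambda^2(\zeta^2+1)W^2\le H^2-\lambda^2W^2,
\]
so that $\dot V+\dot P\le-\alpha-\delta-(\lambda^2-\gamma^2)W^2$. Where $\tau>T'$, we have $P=0$ and $\gamma^2W^2\le\delta$, so that $\dot V\le-\omega$. In both cases
\[
\dot V+\dot P\le-c_1\omega,\qquad c_1:=\min\{1,\lambda^2/\gamma^2-1\}.
\]
Almost everywhere on $S$ we have $e=0$, and so $\dot V\le-\omega$.

The function $P$ is nonnegative. It starts from zero on each component, except for a component that starts at $0\notin S$. Also $P(t)=0$ unless $t$ is the right endpoint of a component. Integrating $\dot V$ over $S$ and over all components therefore gives
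\begin{equation}\label{eq:diss}
V(x(t))+P(t)+c_1\int_0^t\omega\le R_0,
\end{equation}
where $R_0:=\overline\alpha(|x(0)|)+\lambda\zeta(0)W^2(e(0))$. Together with \eqref{eq:old}, this yields
\[
|x(t)|\le\underline\alpha^{-1}(R_0),\quad W^2(e(t))\le\max\Big\{\frac{R_0}{\lambda\zeta(T)},\frac{\delta(y(t))}{\gamma^2}\Big\}.
\]

Let $0<\varepsilon<\min\{\Delta_x,\Delta_e\}$. The function $W$ is bounded away from zero on $\{\varepsilon\le|e|\le\Delta_e\}$. So, if $|\xi(0)|$ is small enough, the last bounds force $|x(t)|\le\varepsilon$ and $|e(t)|\le\varepsilon$. Since $x$ is continuous, $e$ is left-continuous and $|e(t^+)|\le|e(t)|$, the trajectory never leaves the region $|x|<\Delta_x$, $|e|<\Delta_e$. This proves uniform stability, and one fixed $\varepsilon$ provides $\Delta$.

The bound on $\int\chi$ follows from \eqref{eq:chi} and \eqref{eq:diss}. By Lemma~\ref{lem:reach}, the trajectories from $|\xi(0)|\le\Delta$ enter any given neighbourhood of the origin within a common time. With uniform stability this gives uniform convergence, and (F3) provides $\beta_0$. \hfill$\Box$

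\medskip
\noindent\textbf{Proof of Lemma \ref{lem:margin}.}
Choose $u_0>0$ such that $U(x)\le u_0$ implies $|x|\le\Delta/2$. For each integer $k\ge1$, compactness gives $\varepsilon_k>0$ such that $\langle\nabla U,f\rangle<0$ when $U(x)\ge u_0$, $|x|\le k$ and $|e|\le\varepsilon_k$. Take $m$ continuous, positive and nonincreasing, with $m\le\min\{\Delta/2,\varepsilon_k\}$ on $[k-1,k]$. Then $\langle\nabla U,f\rangle<0$ on the set $\{U(x)\ge u_0,\ |e|\le m(|x|)\}$.

Along the trajectories in the statement, $U$ therefore never exceeds $u_s:=\max\{u_0,\max_{|x|\le s}U\}$, which gives $\Gamma(s)$. The set $\{u_0\le U\le u_s,\ |e|\le m(|x|)\}$ is compact, so $U$ decreases at a uniform rate until it reaches $u_0$. It cannot exceed $u_0$ afterwards. This gives $N(s)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:M}.}
The supremum of $|x(t)|$ under \eqref{eq:Mcond} is nondecreasing in $s$, so it suffices to show that it is finite. Otherwise there are trajectories $\xi_n$ on $[0,t_n]$ that satisfy \eqref{eq:Mcond} and $|x_n(t_n)|\to\infty$. Restart each at the last time at which $|x_n|=s+1$, so that $|x_n|\ge s+1$ throughout.

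Lemma~\ref{lem:comp} gives a limit trajectory on $[0,t^*)$ with $|x|\ge s+1$. It satisfies $|e|\le\Delta$ and $|z|\le s+\Delta$ by left-continuity, and $\int_0^{t^*}\chi\le s$ by Fatou's lemma. By Assumption~\ref{a3} it is bounded, and hence $t^*=\infty$. Lemma~\ref{lem:reach} with $\varepsilon=1$ now contradicts $|x|\ge s+1$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
After a jump we have $e=0$ and $\tau=0$, so the state is in $C\setminus D$. Jumps thus occur at distinct times. Taking the value before the jump at each of these times turns a solution into a trajectory. A solution that starts outside $C$ can only jump, which does not increase $|\xi|$, so we may assume that it starts in $C$. The trajectory then satisfies \eqref{eq:old} and $|e|\le\theta(\eta)\le\Delta/2$ at all times.

\emph{Step 1: a bound in terms of $\eta$.} Let $|\xi(0)|\le r$ and
\[
\bar r:=\max\Big\{r,\ \max_{|(x,e)|\le r}|h(x,e)+e|\Big\}.
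\]
The function $\eta$ is nondecreasing, and $\eta(t)\ge\int_0^t\chi$. The held value $z+e$ is constant on flows. Its norm is at most $\bar r$ before the first jump, and at most $\eta$ after it, by the jump map. So \eqref{eq:Mcond} holds on $[0,t]$ with $s=\max\{\bar r,\eta(t)\}$, and
\begin{equation}\label{eq:apriori}
|x(t)|\le M(\max\{\bar r,\eta(t)\}).
\end{equation}

\emph{Step 2: uniform bounds.} Let $a:=\inf\{t:\eta(t)\ge\bar r\}$, with $a=\infty$ if there is no such $t$. Up to time $a$ we have $|x|\le M(\bar r)$, and the integral of $\chi$ is at most $\bar r$. For $t>a$, \eqref{eq:theta} and \eqref{eq:apriori} give
\[
|e|\le\theta(\eta)\le m(M(\eta))\le m(|x|).
\]
By Lemma~\ref{lem:margin}, $|x|\le\Gamma(M(\bar r))$ after $a$, and $|\xi|\le\Delta$ at time $a+N(M(\bar r))$, if the trajectory is defined that long. From then on Lemma~\ref{lem:local} applies, and the remaining integral of $\chi$ is at most $c_0$. On the middle interval, whose length is at most $N(M(\bar r))$, $\chi$ is bounded in terms of $r$. Hence there is $b(r)$, depending on $r$ only, such that
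\begin{equation}\label{eq:b}
|\xi(t)|\le b(r),\qquad\int_0^t\chi\le b(r)\qquad\text{for all }t.
\end{equation}

\emph{Step 3: convergence.} By \eqref{eq:b} and Lemma~\ref{lem:reach}, the trajectory enters the ball $|\xi|\le\Delta$ within a time that depends only on $r$, if it is defined that long. Lemma~\ref{lem:local} then gives uniform convergence, and it also gives uniform stability. Fact (F3) yields \eqref{eq:KL}.

\emph{Step 4: inter-transmission times.} Assume also that $\phi_\eta(0,0)\le r$. By \eqref{eq:hybrid} and \eqref{eq:b},
\[
\eta\le\eta_r:=\max\Big\{\bar r,\max_{|x|\le b(r)}|h(x,0)|\Big\}+b(r).
\]
So $\theta(\eta)\ge\theta_r:=\theta(\eta_r)>0$. Between two jumps, either $\tau$ grows from $0$ to at least $T$, or $|e|$ grows from $0$ to at least $\theta_r$. We may thus take
\[
T_r:=\min\Big\{T,\ \frac{\theta_r}{1+\max_{|\xi|\le b(r)}|g(\xi)|}\Big\}.
\]
Choosing $t_r$ with $\beta(r,t_r)<\theta_r$ proves (ii). If $r\le1$ and $\beta(r,0)<\theta_1$, then $|e|<\theta_1\le\theta(\eta)$ at all times, which proves (iii).

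\emph{Step 5: completeness.} The set $C\cup D$ is the whole state space, and $C\setminus D$ is relatively open in it. Since $\dot\tau\ge0$ and $\dot\eta\ge0$, Peano's theorem provides a flow from each point of $C\setminus D$. A jump is possible from each point of $D$, and it stays in the state space. A maximal solution that is not complete would therefore escape in finite time \cite[Proposition~6.10]{GST}. This is excluded by \eqref{eq:b}, the bound on $\eta$, and $\dot\tau=1$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop}.}
(i) Near the origin, $|g|\le\ell|x|+\ell|e|$ and $|y|\le\ell|x|$ for some $\ell>0$. Let $A:=\frac{\partial f}{\partial x}(0,0)$ and $V:=x^TQx$, where $A^TQ+QA=-(2\ell^2+3)I$. On a smaller neighbourhood, and for some $\gamma>0$,
\begin{align*}
\langle\nabla V,f\rangle&\le-(2\ell^2+2)|x|^2+2\gamma|x||e|\\
&\le-|x|^2-\ell^2|x|^2-|y|^2+\gamma^2|e|^2.
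\end{align*}
Take $H=\ell|x|$ and $L=\ell$.

(ii) The outputs of the two subsystems form $z$, and their inputs form $z+e$. Adding the two IOSS estimates gives the claim and the formula for $M$. In the other two cases, $x$ is bounded as soon as $e$, respectively $z$, is bounded.

(iii) For $e=0$, \eqref{eq:V} and (F1) give $\dot V\le-\alpha(|x|)$, hence Assumption~\ref{a2}. Along any trajectory they give $\dot V\le\gamma^2W^2-\delta\le\chi$, hence Assumption~\ref{a3}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:iff}.}
\emph{Necessity.} Fix $r$, and let $d$ be the corresponding dwell time. Consider a $(d/2)$-trajectory with $|x(0)|\le r$. If it obeys $\mathcal R$ up to $a\in S$, then it does so up to $a+d$, and $\sigma(a+d)\ge a+d/2$ belongs to $S$. By induction from $a=0$, it obeys $\mathcal R$ on its whole domain, and so it satisfies the $\KL$ estimate. This gives (b). It gives (a) by taking $S=[0,\infty)$. A trajectory that is indistinguishable from this one also obeys $\mathcal R$, and is therefore bounded. This gives (c).

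\emph{Sufficiency.} Take $T_0,\Delta,\beta_0$ from (b), and $m,\Gamma,N$ from Lemma~\ref{lem:margin}.

\emph{Step 1: fast sampling.} For $r>0$, choose $d(r)\in(0,T_0]$ small enough for (c) to hold and for
\[
d(r)\max\{|g(x,e)|:|x|\le\Gamma(r)+1,\ |e|\le\Delta\}\le m(\Gamma(r)+1).
\]
Consider a $d(r)$-trajectory with $|x(0)|\le r$. As long as $|x|\le\Gamma(r)+1$ and $|e|\le\Delta$, \eqref{eq:traj} gives $|e|\le m(\Gamma(r)+1)\le m(|x|)$. Lemma~\ref{lem:margin} then improves these bounds to $|x|\le\Gamma(r)$ and $|e|\le\Delta/2$. As $|e(t^+)|\le|e(t)|$, they hold on the whole domain, and
\begin{equation}\label{eq:fast}
|x(t)|\le\Delta/2\qquad\text{for }t\ge N(r).
\end{equation}
These bounds use only (a). The interval $[N(r),N(r)+T_0]$ contains a transmission, so by (b) these trajectories tend to zero uniformly.

\emph{Step 2: uniformity in (c).} Call a $d(r)$-trajectory \emph{$r$-hidden} if it is indistinguishable from a trajectory with $|x(0)|\le r$. By Step~1, the errors of $r$-hidden trajectories are bounded by $\Delta/2$ and tend to zero uniformly. We claim that for all $r,\rho>0$ there are finite $B(r,\rho)\ge\rho$ and $N'(r,\rho)>0$ such that every $r$-hidden trajectory with $|x(0)|\le\rho$
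\begin{enumerate}
\item[(H1)] satisfies $|x|\le B(r,\rho)$;
\item[(H2)] has a transmission instant in $[0,N'(r,\rho)]$ at which $|x|\le\Delta$, if it is defined on that interval.
\end{enumerate}

Suppose that (H1) fails. Then there are $r$-hidden trajectories $\xi_n$ with $|x_n(0)|\le\rho$ and $|x_n(t_n)|\to\infty$. Let $\xi$ be the limit on $[0,t^*)$ given by Lemma~\ref{lem:comp}. It is a $d(r)$-trajectory, by left-continuity of $\tau$.

Let $(x_n',e_n)$ be indistinguishable from $\xi_n$, with $|x_n'(0)|\le r$. By Step~1 the $x_n'$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to some $x'$. The equations \eqref{eq:traj} for $(x_n',e_n)$ and the identity $h(x_n',e_n)=h(x_n,e_n)$ pass to the limit outside a countable set of positive times. By left-continuity the limit relations hold everywhere. Thus $\xi$ is $r$-hidden.

By (c), $\xi$ is bounded, so $t^*=\infty$. Since $e(t)\to0$, we eventually have $|e|\le m(\sup|x|)$. Lemma~\ref{lem:margin} gives $t_1$ such that $|x|\le\Delta/2$ on $[t_1,\infty)$. For large $n$, the $x_n$ are uniformly bounded on $[0,t_1+T_0]$, and $|x_n|\le\Delta$ on $[t_1,t_1+T_0]$. The last interval meets $S_n$, so (b) gives $|x_n|\le\beta_0(\Delta,0)$ afterwards. This contradicts $|x_n(t_n)|\to\infty$ and proves (H1).

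For (H2), note that $|e|\le m(B(r,\rho))\le m(|x|)$ after a time that depends only on $r$ and $\rho$. By Lemma~\ref{lem:margin}, $|x|\le\Delta/2$ after a further time $N(B(r,\rho))$, and a transmission follows within $T_0$.

\emph{Step 3: the rule.} Let $B_0(\rho):=\rho$ and $d_0:=T_0$. For $k\ge1$, define recursively
\begin{align*}
r_k&:=B_{k-1}(k\Delta),\qquad d_k:=\min\{d_{k-1},d(r_k)\},\\
N_k&:=N(r_k)+T_0,\qquad B_k(\rho):=B\big(\Delta,B(r_k,B_{k-1}(\rho))\big).
\end{align*}
Then $d_1=d(\Delta)$ and $B_k\ge B_{k-1}$.

Given a record at $t>0$, let the \emph{level} $k(t)$ be the least integer $k\ge1$ such that, for every $t'<t$, the record at $t'$ is produced by some trajectory with $|x(0)|\le k\Delta$. The level is nondecreasing and left-continuous. Along a trajectory with $|x(0)|\le\rho$ it is at most $\bar k:=\lceil\rho/\Delta\rceil$. Let $s(t):=\inf\{t'>0:k(t')=k(t)\}$, so that $s(t)<t$. The rule is
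\[
\tau(t)\le\bar d(t):=\begin{cases}d_{k(t)}&\text{if }t\le s(t)+N_{k(t)},\\ d_1&\text{otherwise.}\end{cases}
\]
Both sides depend only on the record and are left-continuous, so this is an output-based rule. It has a semiglobal dwell time, because $\bar d\ge d_{\bar k}$. The level is eventually constant, so $\bar d$ is eventually equal to $d_1$.

\emph{Step 4: boundedness.} We show by induction on $k$ that, for every $\rho>0$, a trajectory with $|x(0)|\le\rho$ that obeys the rule satisfies
\begin{equation}\label{eq:ind}
|x(t)|\le B_k(\rho),\quad|e(t)|\le\Delta/2\qquad\text{when }k(t)=k.
\end{equation}
Let $k(t)=k$ and $s:=s(t)$. By left-continuity it suffices to prove the bounds at each $t'\in(s,t)$. There is a trajectory $\xi'$ on $[0,t']$ with $|x'(0)|\le k\Delta$ that is indistinguishable from $\xi$. It has the same levels as $\xi$, and it also obeys the rule.

Let $a:=\max(S\cap[0,s])$. Either $a=0$ or $k(a)<k$. The induction hypothesis, applied to both trajectories, gives
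\[
|x(a)|\le B_{k-1}(\rho),\qquad|x'(a)|\le r_k.
\]
The rule gives $\tau\le d_k$ on $(s,\min\{t',s+N_k\}]$. If $a<s$, then $s\notin S$, so $\tau$ is increasing on $(a,s]$ and continuous at $s$. Hence $\tau\le d_k$ on $(a,s]$ as well.

Restart both trajectories at $a$ with zero error. They remain indistinguishable, because the new initial values of $z$ are the right limits $z(a^+)$. Thus $\xi$ is $r_k$-hidden on $[a,\min\{t',s+N_k\}]$, and (H1) gives $|x|\le B(r_k,B_{k-1}(\rho))$ there.

If $t'>s+N_k$, let $a':=\sigma(s+N_k)\in S$. Then $a'\ge a+N(r_k)$, so $|x'(a')|\le\Delta$ by \eqref{eq:fast}. After $a'$ we have $\tau\le d_1=d(\Delta)$. Therefore $\xi$, restarted at $a'$, is $\Delta$-hidden on $[a',t']$, and (H1) gives $|x|\le B_k(\rho)$ there. On both pieces $|e|\le\Delta/2$. This proves \eqref{eq:ind}.

\emph{Step 5: stability and convergence.} A trajectory that obeys the rule is a $T_0$-trajectory, so (b) gives uniform stability. Let $|x(0)|\le\rho$. By \eqref{eq:ind}, $|x|\le B_{\bar k}(\rho)$ and $|e|\le\Delta/2$.

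Put $N'':=N'(\Delta,B_{\bar k}(\rho))$. Suppose that a level $k$ lasts longer than $N_k+N''$. Then (H2), applied to the second piece in Step~4, gives a transmission at which $|x|\le\Delta$, at most $N_k+N''$ after the level began. There are at most $\bar k$ levels. So such a transmission occurs before the time $\sum_{k\le\bar k}(N_k+N''+1)$, if the trajectory is defined that long. This time depends only on $\rho$, and (b) applies afterwards. By (F3), the rule is globally stabilizing. \hfill$\Box$

\end{document}
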